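# Oracle Risk Analysis of the Binary Segmentation Algorithm and Its Variants for Signal Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal of length $n$ from noisy samples by greedy top-down segmentation. Existing guarantees for binary segmentation need long segments, balanced splits or structural conditions on the signal. We remove all three. When the greedy tree is grown in full and its coefficients are thresholded, we show that the risk is within a constant factor of the oracle risk over all partitions, for every signal. This matches exhaustive penalized least squares and is optimal in order. We prove the same bound for circular binary segmentation stopped at a threshold. Without noise, the $O(k\log\log n)$ largest greedy coefficients approximate any vector within a constant factor of its best step function with $k$ jumps, and the factor $\log\log n$ is necessary. The circular variant needs only $O(k)$ cuts. We extend the analysis to change point localization, general noise and vector-valued signals.

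## I. Introduction

In fields such as genomics, econometrics and signal processing, a long and noisy sequence is often summarized by a few flat segments. The standard heuristic is binary segmentation [2], [3]. It cuts the sequence where a single cut reduces the squared error the most, and then treats both pieces in the same way. This is also how regression trees are grown [4]. The method never revises a cut, and nothing keeps a cut away from the ends of its interval.

We observe $y=\theta+\varepsilon\in\mathbb R^n$ with $n\ge4$. The signal $\theta$ is arbitrary. The noise terms are independent and satisfy $\mathbb E e^{s\varepsilon_i}\le e^{s^2\sigma^2/2}$ for all real $s$. Let $k(h)$ be the number of jumps of a vector $h$, i.e., the number of $i$ with $h_i\ne h_{i+1}$. Our benchmark is the *oracle risk*
$$R^*(\theta)=\min_{h\in\mathbb R^n}\left\{\|\theta-h\|^2+(k(h)+1)\,\sigma^2\ln n\right\}.$$
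A search over all partitions attains it up to a constant. The question is whether greedy cuts can do the same.

Stopping at the first insignificant cut cannot work, since a short feature inside a long interval is invisible to every single cut. Two established remedies keep the greedy rule:

- The *traditional variant* continues down to single points and then discards the insignificant coefficients. This is the top-down unbalanced Haar estimator [5], with its balance constraint removed.
- The *circular variant* [6] may cut out an inner piece, and stops when no such cut is significant.

We answer the question affirmatively for both.

## II. Related works

Least squares with a penalty on the number of jumps has risk $O(R^*(\theta))$; see Birgé and Massart [7] and Boysen et al. [8]. Li, Guo and Munk [9] give oracle inequalities for multiscale constrained estimators. These methods optimize over all partitions. For Gaussian noise, the minimax risk over signals with at most $k\ge2$ jumps has order $\sigma^2k\ln(en/k)$ [10]. Hence the benchmark cannot be improved when $k\le n^{1-\delta}$. Methods built on the dyadic tree, such as Haar thresholding [11] and dyadic CART [12], spend about $\log n$ terms on each jump and have bounds of order $\sigma^2k\log^2n$.

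Venkatraman [13] and Fryzlewicz [14] analyze stopped binary segmentation for step signals whose segments are longer than $n^{3/4}$. Wild and seeded binary segmentation [14]–[16] relax this requirement by searching many auxiliary intervals. Olshen et al. [6] introduced the circular variant, which is a standard tool for DNA copy number data. We know of no risk bound for it on general signals.

The theory of the unbalanced Haar estimator [5] assumes that each piece keeps at most a fixed fraction of its parent, which forces logarithmic depth. It gives a squared error of order $\log^2n$ for a fixed step signal. The later bottom-up transform [17] also enforces small depth and carries the factor $\log^2n$. Acharya et al. [18] prove constant-factor approximation guarantees for a bottom-up merging rule. For unconstrained greedy trees, Klusowski and Tian [19] obtain a mean squared error of order $1/\log n$ under bounded variation. Mazumder and Wang [20] obtain polynomial rates under a sufficient impurity decrease condition, and Xu, Cai and Tan [21] obtain locally adaptive rates under structural assumptions.

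Our approach comes from global optimization. The Piyavskii–Shubert algorithm also splits intervals at extremal points that it does not control. Gokcesu and Gokcesu [1] bound the regret of one query by the *smaller* of the two pieces that it creates. They then sum these bounds through a recursion on the interval length, so the depth of the tree never enters. We carry this scheme over to segmentation.

We also use some classical tools. Lemma 2 is the nearest-mean condition of Lloyd [22]. The norm in Definition 1 is a multiresolution norm in the sense of Davies and Kovac [23]. The decomposition of the thresholding loss follows [11].

## III. Main results and contributions

We write $\log$ for the base-2 logarithm. In the statistical results the threshold is $\lambda=A\sigma\sqrt{\ln n}$ with a fixed $A\ge4$, and $\lesssim$ hides constants that depend only on $A$. In the deterministic results the constants are absolute.

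**Result 1 (Risk of Greedy Segmentation).** *For every $\theta\in\mathbb R^n$, both variants satisfy $\mathbb E\|\hat\theta-\theta\|^2\lesssim R^*(\theta)$.*

Two special cases illustrate the bound.

- For a signal with $k$ jumps the risk is $O((k+1)\sigma^2\ln n)$, whatever the sizes and spacings of the jumps.
- A signal of total variation $V$ is uniformly within $V/(k+1)$ of a vector with at most $k$ jumps. Its mean squared error is therefore $O\big((V\sigma^2\ln n/n)^{2/3}+\sigma^2\ln n/n\big)$, without knowledge of $V$.

Behind Result 1 is a deterministic comparison of greedy and optimal partitions. Let $d_k(y)=\min\{\|y-h\|:k(h)\le k\}$.

**Result 2 (Approximation by Greedy Segmentation).** *For every $y$ and $k\ge1$, the $O(k\log\log n)$ largest coefficients of the traditional variant approximate $y$ with error $O(d_k(y))$. Already for $k=2$, this can require $(1-o(1))\log\log n$ coefficients. For every $y$ and $\lambda>0$, the circular variant minimizes $\|y-h\|^2+\lambda^2k(h)$ up to a constant factor.*

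Result 1 consists of Theorems 2 and 5. Result 2 consists of Theorems 1, 3 and 4.

## IV. Greedy segmentation algorithmic framework

An interval $(a,b]$ is the set $\{a+1,\dots,b\}$, and $v_K$ is the mean of a vector $v$ over a set $K$. For a nonempty proper subset $K$ of an interval $I$, define the unit *contrast*
$$\psi_{I,K}=e\left(\frac{\mathbf 1_K}{|K|}-\frac{\mathbf 1_{I\setminus K}}{|I\setminus K|}\right),\qquad e^2=\frac{|K|\,|I\setminus K|}{|I|}.$$
The number $e^2$ lies between half the size of the smaller piece and its full size. Moreover,
$$\langle v,\psi_{I,K}\rangle=e\,(v_K-v_{I\setminus K})=\frac{|K|(v_K-v_I)}{e},\qquad \sqrt{|K|}\,|v_K-v_I|\le|\langle v,\psi_{I,K}\rangle|.\tag{1}$$

**Algorithm 1 (Greedy Segmentation).** Start from the node $(0,n]$. At each node $I=(a,b]$ with at least two points, choose a candidate $K$ that maximizes $|\langle y,\psi_{I,K}\rangle|$, breaking ties arbitrarily. Put $\psi_I=\psi_{I,K}$ and $c_I=\langle y,\psi_I\rangle$.

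1. *Traditional variant.* The candidates are the intervals $(a,t]$ with $a<t<b$. Always split $I$ into $(a,t]$ and $(t,b]$. Output
$$\hat\theta=y_{(0,n]}\mathbf 1+\sum_{|c_I|>\lambda}c_I\psi_I.$$
2. *Circular variant.* The candidates are all nonempty proper subintervals $(s,t]$. If $|c_I|>\lambda$, split $I$ into the nonempty intervals among $(a,s]$, $(s,t]$ and $(t,b]$. Otherwise $I$ is a leaf. Output the mean of $y$ on each leaf.

**Remark 1.** In the traditional variant, the $n-1$ vectors $\psi_I$ and the normalized constant vector form an orthonormal basis.

We treat the noise and the fine detail of the signal together, through one regularity condition.

**Definition 1.** Let $\|w\|_*$ be the maximum of $|\langle w,\varphi\rangle|$ over the vectors $\varphi=\mathbf 1_I/\sqrt{|I|}$ and $\varphi=\psi_{I,K}$, where $I$ and $K$ are intervals. We call $y$ *$(P,\nu)$-regular* if $y=g+w$, where all jumps of $g$ lie in $P\subset\{1,\dots,n-1\}$ and $\|w\|_*\le\nu$.

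**Lemma 1.** *For all $\theta,h\in\mathbb R^n$ and $\eta>0$, there are a set $P$ and a vector $g$ with jumps in $P$ such that*
$$|P|\le k(h)+12\|\theta-h\|^2/\eta^2,\qquad\|\theta-g\|\le\|\theta-h\|,\qquad\|\theta-g\|_*\le\eta.$$

*Proof.* Put the jumps of $h$ in $P$. Add up $(\theta_i-h_i)^2$ from left to right. Whenever the sum exceeds $\eta^2/6$, isolate the current index by adding at most two points to $P$, and reset the sum. This gives the bound on $|P|$.

Let $g$ be the mean of $\theta$ on each resulting block, so that $\|\theta-g\|\le\|\theta-h\|$. On each block, $\theta-g$ has sum zero and squared norm at most $\eta^2/6$. An interval $J$ meets at most two blocks partially, so $|\sum_J(\theta-g)|\le\eta\sqrt{|J|/3}$. Every $\varphi$ in Definition 1 is a unit vector spanned by the indicators of at most three disjoint intervals. The Cauchy–Schwarz inequality gives the last claim. ∎

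Definition 1 involves at most $\binom{n+3}{4}\le n^4/2$ vectors. By a union bound, the event
$$\mathcal E=\{\|\varepsilon\|_*\le0.87\lambda\}$$
has probability at least $1-n^{-2}$. Apply Lemma 1 with $\eta=0.03\lambda$ and a minimizer $h$ of the oracle risk. We obtain nonrandom $P$ and $g$ such that
$$\|\theta-g\|^2+(|P|+1)\lambda^2\lesssim R^*(\theta),\qquad y\text{ is }(P,0.9\lambda)\text{-regular on }\mathcal E.\tag{2}$$

**Remark 2.** Both variants satisfy $\|\hat\theta-y\|^2\le n\lambda^2$. This follows from Remark 1 for the first, and from (1) with singletons $K$ for the second. Since $\mathbb E\|\varepsilon\|^4\lesssim n^2\sigma^4$, the complement of $\mathcal E$ contributes $O(\lambda^2)$ to the risk.

**Remark 3.** The traditional variant must not stop early. Let $\theta$ be a single spike of height $\lambda\sqrt n/20$ at the middle index. On $\mathcal E$, every candidate at the root has contrast below $\lambda$. The stopped algorithm returns a constant and has loss of order $n\lambda^2$, whereas $R^*(\theta)\lesssim\lambda^2$.

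Call a subset of a node *admissible* if it or its complement in the node is a candidate.

**Lemma 2.** *Let $K$ be the chosen candidate of $I$ or its complement. If $F\subset I\setminus K$ is nonempty and $K\cup F$ is admissible, then $|y_F-y_{I\setminus K}|\le|y_F-y_K|$.*

*Proof.* Maximizing the absolute contrast is the same as minimizing the squared error of the fit by two means. If the inequality failed, moving $F$ to the level $y_K$ would strictly reduce this error. ∎

We now group the nodes of the tree of a $(P,\nu)$-regular vector. A node $(a,b]$ is *active* if some $p\in P$ satisfies $a<p<b$. At an inactive node, $\langle g,\psi_I\rangle=0$ and $|c_I|\le\nu$.

The sets $\{p\in P:a<p<b\}$ of two active nodes are nested or disjoint, so at most $2|P|$ distinct sets occur. The nodes with a given set form a path, which we call a *chain*. Every node of a chain except the last is called a *trimming*.

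Fix a chain, and let $p\le q$ be the extreme points of its set. Each of its nodes consists of three blocks
$$L=(a,p],\quad M=(p,q],\quad R=(q,b],\qquad\text{of lengths }x\ge1,\ m\ge0,\ z\ge1.$$
The vector $g$ is constant on $L$ and on $R$. If $m=0$, put $g_M=g_L$. Along the chain, $m,g_L,g_M,g_R$ are fixed, while $x$ and $z$ do not increase. A prime denotes the value at the next node. The contrast of a trimming is constant on $M$, so its inner product with $g$ does not change if $g$ is replaced by $g_M$ on $M$.

A chain can be very long. We will bound its total cost without bounding its length.

## V. Risk analysis of the traditional variant

Let $y$ be $(P,\nu)$-regular and put $\Lambda=256\nu$. A node is *large* if $|c_I|>\Lambda$, and *small* otherwise. Within a chain we write $c=c_I$ and
$$A_p=\langle g,\psi_{I,(a,p]}\rangle,\quad A_q=\langle g,\psi_{I,(a,q]}\rangle,\quad\kappa=g_L-g_R,\quad H=m(g_M-g_L).$$
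The greedy choice and (1) give
$$\sqrt x\,|g_L-g_I|\le|A_p|\le|c|+\nu,\qquad\sqrt z\,|g_R-g_I|\le|A_q|\le|c|+\nu.\tag{3}$$
At a trimming, $g$ acts as the sum of a step and a bump:
$$\langle g,\psi_I\rangle=-\kappa\langle\mathbf 1_R,\psi_I\rangle+H\langle\mathbf 1_M/m,\psi_I\rangle.\tag{4}$$
The second term is absent if $m=0$. The numbers $\kappa$ and $H$ are constant along the chain.

### A. Counting the large coefficients

We begin with a single split. Its distance to $P$ is controlled by the smaller of the two pieces.

**Lemma 3.** *If a large trimming cuts inside $L$, then $x'\le32(\nu/c)^2\min(x,m+z)$. The symmetric bound holds for a cut inside $R$.*

*Proof.* Let the cut be $t$, and put $K=(a,t]$, $F=(t,p]$ and $\Delta=|y_K-y_{I\setminus K}|=|c|/e$. Since $g_F=g_K$, Lemma 2 gives
$$\Delta/2\le|y_F-y_K|\le\nu/\sqrt{x'}+\nu/\sqrt{|K|}.$$
The last term is at most $\nu/e\le\Delta/4$. Therefore
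$$x'\le16\nu^2/\Delta^2=16(\nu/c)^2e^2\le16(\nu/c)^2\min(x,\ x'+m+z).$$
Since $16(\nu/c)^2\le1/2$, the term $x'$ on the right can be absorbed. ∎

This bound leads to a recursion that squares its argument at each step.

**Lemma 4.** *A chain has at most $\log\log n+3$ large trimmings.*

*Proof.* Let $\mu=\min(x,z)$, which does not increase along the chain. At a large node, $|A_p|,|A_q|\le2|c|$.

*First phase: $\mu\ge m$.* The contrasts at $p$ and at $q$ both have $e^2\le2\mu$. At a large trimming we claim that
$$\kappa^2\mu\le16c^2,\qquad H^2\le72c^2\mu,\qquad|c|\le\nu+|\kappa|\sqrt{2\mu}+|H|/\sqrt\mu.\tag{5}$$
The first bound follows from (3). For the second, $g-g_I$ sums to zero on $I$ and $m\le x$, so (1) gives
$$|H|\le2x|g_L-g_I|+z|g_R-g_I|\le6|c|\sqrt{2\mu}.$$
The third follows from (4). Indeed, $\mathbf 1_R$ has norm at most $\sqrt{2\mu}$ after centering on $I$. Also, the next node of the chain contains all of $L$ or all of $R$, so $|\psi_I|\le\mu^{-1/2}$ on $M$.

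Lemma 3 gives $\mu'\le64(\nu/c)^2\mu$. Hence $\kappa^2\mu\le1024\nu^2$ at all nodes after the first large trimming of this phase. At every later large trimming of the phase, the third bound in (5) then gives $|H|/\sqrt\mu\ge200\nu$. At these nodes put $\omega=4608\nu^2\mu/H^2$. Using the second bound in (5), we get
$$\omega\le1/2,\qquad\mu'\le\omega\mu,\qquad\omega'\le\omega^2.$$
Thus $j$ such trimmings multiply $\mu$ by at most $2^{1-2^j}$. Since $1\le\mu\le n/2$, we have $j\le\log\log n$. The phase has at most $\log\log n+1$ large trimmings.

*Second phase: $\mu<m$.* The contrasts $\psi_{I,(a,q]}$ and $\psi_{(a,q],(a,p]}$ form an orthonormal basis of the mean-zero vectors on $I$ that are constant on the three blocks. Expanding $\psi_{I,(a,p]}$ in this basis gives
$$A_p=\rho A_q+\sqrt{1-\rho^2}\,A_0,$$
where
$$\rho^2=\frac{xz}{(x+m)(z+m)}\le\frac12,\qquad A_0=(g_L-g_M)\sqrt{\frac{xm}{x+m}}.$$
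So $|A_0|\le5|c|$ at a large node. In this phase, $\min(x,m+z)\le2\min(x,m)\le4xm/(x+m)$. After a large trimming inside $L$, Lemma 3 therefore gives
$$A_0'^2\le(g_L-g_M)^2x'\le128(\nu/c)^2A_0^2\le(57\nu)^2.$$
This bound persists, because $|A_0|$ does not increase along the chain.

Consider a later trimming inside $L$. Since $g$ is constant on $L$, (1) shows that $|\langle g,\psi_{I,(a,t]}\rangle|$ is nondecreasing for $t\le p$. Hence
$$|c|-\nu\le|A_p|\le(|c|+\nu)/\sqrt2+57\nu,$$
which implies $|c|<256\nu$. So this phase has at most one large trimming inside $L$, and by symmetry at most one inside $R$. ∎

### B. Summing the small coefficients

A chain may have many small nodes, but their contributions telescope.

**Lemma 5.** *The sum of $\langle g,\psi_I\rangle^2$ over the small nodes of a chain is at most $1200\Lambda^2$.*

*Proof.* At a small node, $|A_p|$, $|A_q|$ and $|\langle g,\psi_I\rangle|$ are at most $2\Lambda$. By symmetry, assume that $z\le x$ at the first small node. Then (3) gives $\kappa^2z\le16\Lambda^2$ there, and hence at all later nodes. By Bessel's inequality, the squares of the step terms in (4) sum to at most $16\Lambda^2$ from that node on.

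For the bump terms, assume $m\ge1$. Let $\ell=|I|$ and $u=x+z=\ell-m$. After centering on $I$, the vector $H\mathbf 1_M/m$ has squared norm $H^2(1/m-1/\ell)$. It is constant on the piece that a trimming removes. The square of the bump term in (4) is therefore
$$H^2(1/\ell'-1/\ell).\tag{6}$$

At a small node, $\sqrt x\,|g_L-g_I|\le2\Lambda$ and $\sqrt z\,|g_L-g_I|\le|\kappa|\sqrt z+2\Lambda\le6\Lambda$. Since $H=\kappa z-\ell(g_L-g_I)$, we obtain
$$|H|\sqrt u/\ell\le|\kappa|\sqrt z+\sqrt u\,|g_L-g_I|\le12\Lambda.$$

We use this bound at two nodes, when they exist.

- At the last small node with $u\ge m$, it gives $H^2/\ell\le288\Lambda^2$. This bounds the sum of (6) over all earlier nodes.
- At the first small node with $u<m$, it gives $H^2(1/m-1/\ell)=H^2u/(m\ell)\le288\Lambda^2$. This bounds the sum of (6) over all trimmings from that node on.

At most two small nodes remain: the last one with $u\ge m$, and the last node of the chain. The total is at most $(2\cdot16+2\cdot576+2\cdot4)\Lambda^2$. ∎

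### C. Approximation and risk bounds

Summing Lemmas 4 and 5 over the chains, we have
$$\#\{I\text{ large}\}\le2|P|(\log\log n+4),\qquad\sum_{I\text{ small}}\langle g,\psi_I\rangle^2\le2400|P|\Lambda^2.\tag{7}$$

**Theorem 1.** *Let $y\in\mathbb R^n$ and $k\ge1$. Keep the mean of $y$ and the $\lceil26k(\log\log n+4)\rceil$ terms $c_I\psi_I$ with the largest $|c_I|$, or all terms if there are fewer. The resulting vector is within $O(d_k(y))$ of $y$.*

*Proof.* If $d_k(y)>0$, apply Lemma 1 to $\theta=y$ with an optimal $h$ and $\eta^2=d_k(y)^2/k$. Then $y$ is $(P,\eta)$-regular with $|P|\le13k$. By (7), every large term is kept, and
$$\sum_{I\text{ small}}c_I^2\le2\|y-g\|^2+4800|P|\Lambda^2\lesssim d_k(y)^2.$$
If $d_k(y)=0$, take $g=y$ and choose $\nu$ so small that every nonzero coefficient is large. ∎

The factor $\log\log n$ does not appear in the risk. The extra cuts lie close to the nonrandom set $P$, where they pick up little noise.

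**Theorem 2.** *The traditional variant satisfies $\mathbb E\|\hat\theta-\theta\|^2\lesssim R^*(\theta)$ for every $\theta$.*

*Proof.* Take $P$ and $g$ from (2), with $\nu=0.9\lambda$. By Remark 2 it suffices to work on $\mathcal E$. By orthonormality,
$$\|\hat\theta-\theta\|^2=n\,\varepsilon_{(0,n]}^2+\sum_{|c_I|\le\lambda}\langle\theta,\psi_I\rangle^2+\sum_{|c_I|>\lambda}\langle\varepsilon,\psi_I\rangle^2.$$
The first term is at most $\lambda^2$. If $|c_I|>\lambda$, then $|\langle\varepsilon,\psi_I\rangle|\le9|\langle\theta,\psi_I\rangle|$. By (7), the small nodes together contribute at most
$$81\sum_{I\text{ small}}\langle\theta,\psi_I\rangle^2\lesssim\|\theta-g\|^2+|P|\lambda^2.$$
The large nodes that end a chain contribute at most $2|P|\lambda^2$. Only the large trimmings remain.

For $p\in P$, let $Z_p$ be the maximum of $|\sum_J\varepsilon|/\sqrt{|J|}$ over the intervals $J$ of the form $(s,p]$ or $(p,s]$. Assign a large trimming to $p$ if it cuts inside $L$, and to $q$ otherwise.

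Consider a cut $t$ inside $L$. Lemma 3 gives $x'\le x/2$. The piece $(a,t]$ is the difference of $(a,p]$ and $(t,p]$, and has length at least $x/2$. The piece $(t,b]$ is the union of $(t,p]$ and $(p,b]$. It follows that $|\langle\varepsilon,\psi_I\rangle|\le5Z_p$. Cuts inside $R$ are symmetric.

The nodes assigned to one point are nested, and each at least halves the distance from that point to one of the two ends. So each point receives at most $2\log n$ nodes. For every $\zeta\ge0$, the large trimmings therefore contribute at most
$$50|P|(\log\log n+3)\,\zeta+50\log n\sum_{p\in P}(Z_p^2-\zeta)_+.\tag{8}$$

The maximal inequality for sub-Gaussian sums, applied to each dyadic range of lengths, gives
$$\mathbb P(Z_p>u)\le4(\log n+2)\,e^{-u^2/(4\sigma^2)}.$$
With $\zeta=8\sigma^2\ln(\log n+2)$, we get $\mathbb E(Z_p^2-\zeta)_+\le16\sigma^2/(\log n+2)$. Since $P$ is nonrandom, the expectation of (8) is $O(|P|\sigma^2(\log\log n)^2)$, which is $O(|P|\lambda^2)$. The theorem follows from (2). ∎

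### D. Necessity of the iterated logarithm

**Theorem 3.** *There is a sequence of vectors $y\in\mathbb R^n$, with $n\to\infty$, that has the following property. For every fixed $\delta>0$, if the mean and at most $(1-\delta)\log\log n$ terms $c_I\psi_I$ are kept, then the ratio of the error to $d_2(y)$ tends to infinity.*

*Proof.* Fix a large integer $T$. Take blocks $B_0,\dots,B_T$ of lengths $\ell_i=16^{2^T-2^i}$. Place $B_0,B_2,\dots$ from the left end inward and $B_1,B_3,\dots$ from the right end inward. The single point $B_T$, which we call the spike, lies between the two groups.

Let $y$ equal $0$ on $B_0$, equal $1/\ell_{i-1}$ on $B_i$ for $0<i<T$, and equal $1$ at the spike. The entries off the spike sum to at most $0.07$, and their squares sum to at most $T\,16^{-2^T}$. Thus $d_2(y)^2\le T\,16^{-2^T}$. Also $\log\log n\le T+2$.

We claim that for $i\le T-2$ the interval $I_i=B_i\cup\dots\cup B_T$ is split into $B_i$ and $I_{i+1}$. Put $\ell=\ell_{i+1}\le\ell_i/16$. For a cut of $I_i$, let $K'$ be the piece containing the spike and $K$ the other piece. The chosen cut maximizes $Q=|K|y_K^2+|K'|y_{K'}^2$.

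The piece $K$ lies at the end occupied by $B_j$, where $j$ is $i$ or $i+1$. It contains $B_j$ or is contained in it. In both cases $y_K\le0.07/\ell_j$ and $|K|y_K^2\le0.005/\ell_j$. If $j=i+1$, then $K'\supset B_i$ and
$$Q\le0.005/\ell+1.07^2/(16\ell)<0.1/\ell.$$
The cut with $K=B_i$ has $Q\ge1/|I_{i+1}|\ge0.9/\ell$. So the chosen cut has $j=i$ and $K'\supset B_{i+1}$. Since $|K'|y_{K'}\le1.07$, it satisfies
$$y_K\le0.005/\ell,\qquad0.8/\ell\le y_{K'}\le1.07/\ell.$$

The entries of $B_i$ lie strictly below the midpoint of these two means. The entries beyond $B_i$, up to and including the spike, are at least $1/\ell$ and lie strictly above it. Lemma 2, applied to the single entries next to the cut, forces $K=B_i$. This proves the claim, and gives $c_{I_i}^2\ge(\ell/2)(0.79/\ell)^2\ge0.3/\ell_{i+1}$.

If $N\le T-2$ terms are kept, some $I_i$ with $T-2-N\le i\le T-2$ is omitted. The squared ratio is then at least $0.3\cdot16^{2^{T-1-N}}/T$. This tends to infinity when $N\le(1-\delta)(T+2)$. ∎

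## VI. Risk analysis of the circular variant

In the circular variant, each of $L$, $M$ and $R$ is a candidate when it is nonempty. This removes the slow first phase of Lemma 4. Let $y$ be $(P,\nu)$-regular with $\nu=0.9\lambda$, so that only active nodes are split. At a trimming, (1) gives
$$|B|(g_B-g_I)^2\le4c^2\qquad\text{for }B\in\{L,M,R\}.\tag{9}$$
For each pair of these blocks, define
$$E_{B\tilde B}=(g_B-g_{\tilde B})^2\min(|B|,|\tilde B|).$$
These three quantities do not increase along a chain. By (9), they are at most $16c^2$ at a trimming. We again begin with a single split.

**Lemma 6.** *At a trimming with $|c|>2^{17}\nu$, one of the three quantities falls from above $2^{24}\nu^2$ to at most $2^{24}\nu^2$.*

*Proof.* Among the chosen interval and its complement, let $\bar K$ be the one that contains the next node of the chain, and let $K$ be the other. Then $K\subset L\cup R$, and each of $K\cap L$ and $K\cap R$ is an interval or is empty.

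After a change of sign, assume that $\Delta=y_K-y_{\bar K}>0$. Both $\Delta^2|K|$ and $\Delta^2|\bar K|$ are at least $c^2$. Let $\xi$ be the midpoint of the two means, so that $\sum_K(y-\xi)=|K|\Delta/2$. By symmetry, assume that $K\cap L$ carries at least half of this sum. With $\gamma=g_L-\xi$, we have
$$|K\cap L|\,\gamma\ge|K|\Delta/4-\nu\sqrt{|K|}\ge|K|\Delta/8.$$
In particular $\gamma\ge\Delta/8$, and
$$\gamma^2x\ge c^2/64,\qquad\gamma^2|\bar K|\ge c^2/64.\tag{10}$$

Let $F$ be the left block of the next node. It is adjacent to $K\cap L$, and $K\cup F$ is admissible. Lemma 2 gives $y_F\le\xi$. Since $g_F=g_L$, we conclude that
$$\gamma^2x'\le\nu^2.\tag{11}$$

The set $\bar K$ consists of at most two intervals, and $y_{\bar K}\le\xi$. Using (10),
$$\sum_{\bar K}(g_L-g)\ge|\bar K|\gamma-2\nu\sqrt{|\bar K|}\ge|\bar K|\gamma/2.$$
The points of $L$ contribute nothing to this sum, and $M\subset\bar K$. So for some $B\in\{M,R\}$, the difference $D=g_L-g_B$ satisfies $|B\cap\bar K|\,D\ge|\bar K|\gamma/4$. Consequently
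$$D\ge\gamma/4,\qquad D^2|B|\ge D|\bar K|\gamma/4.\tag{12}$$
By (10) and (12), $E_{LB}\ge c^2/2^{10}>2^{24}\nu^2$.

Finally, we use $E_{LB}\le16c^2$ together with (10). If $x\le|B|$, they give $D\le32\gamma$. If $x>|B|$, they give $D^2|B|\le2^{10}\gamma^2|\bar K|$, and (12) yields $D\le2^{12}\gamma$. In both cases (11) gives $E'_{LB}\le D^2x'\le2^{24}\nu^2$. ∎

**Lemma 7.** *The circular variant makes $O(|P|)$ cuts.*

*Proof.* It suffices to bound the length of a chain by an absolute constant. By Lemma 6, at most three of its trimmings have $|c|>2^{17}\nu$.

For the other trimmings, let $V=\sum_B|B|(g_B-g_I)^2$, where the sum runs over the three blocks. At the first of them, (9) gives $V\lesssim\lambda^2$. The decomposition of the sum of squares of the three-block vector shows that every trimming satisfies
$$0\le V'\le V-\langle g,\psi_I\rangle^2\le V-\lambda^2/100.$$
Hence only a bounded number of trimmings can follow. ∎

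**Theorem 4.** *For all $y,h\in\mathbb R^n$ and $\lambda>0$, the output of the circular variant satisfies*
$$\|y-\hat\theta\|^2\le\|y-h\|^2+2k(h)\lambda^2,\qquad k(\hat\theta)\lesssim k(h)+\|y-h\|^2/\lambda^2.$$

*Proof.* The second bound follows from Lemma 7 and Lemma 1 with $\theta=y$ and $\eta=0.9\lambda$.

For the first, subdivide the leaves at the jumps of $h$. The fit by means on the refined partition has squared error at most $\|y-h\|^2$. The subdivided leaves produce at most $2k(h)$ pieces. Returning from the mean of a piece $B$ to the mean of its leaf $I$ adds $|B|(y_B-y_I)^2$ to the error. This is at most $\lambda^2$ by (1) and the stopping rule. ∎

For example, let $d_k(y)>0$, $k\ge1$ and $0<\delta\le1$. The choice $\lambda^2=\delta\,d_k(y)^2/(2k)$ gives squared error at most $(1+\delta)d_k(y)^2$ with $O(k/\delta)$ cuts.

**Theorem 5.** *The circular variant satisfies $\mathbb E\|\hat\theta-\theta\|^2\lesssim R^*(\theta)$ for every $\theta$.*

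*Proof.* Take $P$ and $g$ from (2) and work on $\mathcal E$. Let $\Pi$ be the projection that averages over the leaves. Then
$$\|\hat\theta-\theta\|^2=\|\theta-\Pi\theta\|^2+\|\Pi\varepsilon\|^2\le2\|\theta-g\|^2+2\|g-\Pi g\|^2+\|\Pi\varepsilon\|^2.$$
Each leaf contributes at most $\lambda^2$ to the last term, and there are $O(|P|+1)$ leaves by Lemma 7.

The set $P$ divides the active leaves into at most $2|P|$ pieces on which $g$ is constant. A piece $B$ of a leaf $I$ satisfies $|B|(g_B-g_I)^2\le(\lambda+\nu)^2$. Hence $\|g-\Pi g\|^2\le8|P|\lambda^2$. The theorem follows from (2) and Remark 2. ∎

## VII. Extensions

### A. Locating change points

The *knots* of the circular variant are its cuts. The knots of the traditional variant are the ends and the cuts of the nodes with $|c_I|>\lambda$.

**Theorem 6.** *Let $\theta$ have $k$ jumps. The following statements hold together with probability at least $1-n^{-2}$.*

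1. *The circular variant has $O(k)$ knots, and the traditional variant has $O(k\log\log n)$ knots.*
2. *Suppose that $\theta$ is constant on $(\tau-r,\tau]$ and on $(\tau,\tau+r]$, with levels that differ by $D$, and that $D^2r>144\lambda^2$. Then each variant has a knot at distance less than $r$ from $\tau$.*

*Proof.* Work on $\mathcal E$ with $g=\theta$ and $\nu=0.9\lambda$. The first statement follows from Lemma 7 and (7), because a small node with $|c_I|>\lambda$ has $\langle\theta,\psi_I\rangle^2\ge\lambda^2/100$.

For the second, suppose that no knot lies strictly between $\tau-r$ and $\tau+r$. In the circular variant, the window $(\tau-r,\tau+r]$ then lies in one leaf. Applying (1) to its two halves gives $|D|\sqrt r\le4\lambda$, a contradiction.

In the traditional variant, let $I$ be the smallest node containing the window. Its cut $t$ lies strictly inside the window, so $t$ is not a knot. Thus neither $I$ nor either of its children has a coefficient above $\lambda$ in absolute value. Applying (1) in $I$ and in a child gives
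$$\Big|\sum_B(y-y_I)\Big|\le2\lambda\sqrt{|B|}$$
for every interval $B\subset I$ with endpoint $t$. Each half of the window is a union or a difference of two such intervals, possibly empty, of lengths at most $2r$ and $r$. So the mean of $y$ on each half is within $5\lambda/\sqrt r$ of $y_I$. Adding the noise gives $|D|\sqrt r\le12\lambda$, again a contradiction. ∎

A jump of size $D$ is therefore located to within $O(\sigma^2\ln n/D^2)$ as soon as its two neighboring segments have length at least a constant multiple of this quantity. Nothing is assumed about the other jumps.

### B. General noise and data-dependent thresholds

Let $\varepsilon$ be any vector, and let $\lambda$ be any positive number, possibly computed from the data, with $\|\varepsilon\|_*\le0.87\lambda$. The proof of Theorem 5 is deterministic on this event. It gives
$$\|\hat\theta-\theta\|^2\lesssim\min_h\left\{\|\theta-h\|^2+(k(h)+1)\lambda^2\right\}$$
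for the circular variant. The same bound holds for the traditional variant with an extra factor $\log\log n$. To see this, replace (8) by the bound $\lambda^2$ for each large trimming. Dependence and heavy tails thus enter only through $\|\varepsilon\|_*$.

### C. Vector-valued signals

Theorem 1 holds with the same constants when the entries of $y$ lie in a Hilbert space and absolute values are replaced by norms. Indeed, Lemmas 1–5 use only linear identities, the triangle and Cauchy–Schwarz inequalities, and orthogonal decompositions. This covers multivariate and kernel binary segmentation, with no dependence on the dimension.

## VIII. Limitations

Our results have four limitations. (1) The index set is one-dimensional and the fitted pieces are constant. (2) The traditional variant thresholds the full tree. We prove no upper bound for cost-complexity pruning, and a direct implementation may need order $n^2$ operations. (3) The knots may include spurious points, so we do not claim that the exact number of change points is recovered. (4) The constants are large and have not been optimized.

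## IX. Conclusion

We analyzed greedy top-down segmentation with no condition on the signal or on the balance of the splits. The analysis bounds each split through its smaller piece and sums the bounds by recursions that do not involve the depth. Thresholded binary segmentation and circular binary segmentation both attain the oracle risk over all partitions up to a constant. In approximation, the traditional variant needs an extra factor $\log\log n$ in the number of terms, and the circular variant needs only a constant factor.
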